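# Limits of Covariance Factorization: A Tight Lower Bound for Fisher-block Inversion by Matrix Programs under Batch Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

TENGraD inverts each block of the Fisher matrix exactly with a fixed number of matrix operations, provided that the samples in a batch do not interact. This work shows that the proviso cannot be dropped. We study *matrix programs*, which combine data and weight matrices through products, inverses, spectral functions and entrywise functions, without random matrices or access to individual indices. We construct three-layer ReLU networks with one batch normalization layer on which every such program needs $\Omega(\min\{m,\sqrt\kappa\log(1/\epsilon)\})$ successive entrywise operations to find the first layer's natural gradient step to relative error $\epsilon$. Here $m$ is the batch size and $\kappa$ bounds the condition number of the Gram Jacobian. The bound needs no complexity assumption, holds when all other operations are free, and is matched by Krylov methods. It also holds for training the first layer inside the region where its Jacobian is stable, although exact natural gradient descent converges there at a rate independent of $\kappa$. On the positive side, we give an exact factorization when the last normalization directly follows the layer, and a randomized algorithm costing polylogarithmically many passes when one ReLU layer lies between them.

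## 1 Introduction

Natural gradient descent (NGD) trains overparameterized networks in a number of iterations that does not depend on the conditioning of the problem [1, 2]. Whether this saves time depends on the cost of inverting the Fisher matrix. Practical methods therefore work one layer at a time, with matrices already produced by the forward and backward passes. KFAC [3] and Shampoo [4] build approximate preconditioners in this way.

Exact methods of the same kind exist. Goodfellow [5] obtained per-sample gradient norms from the inputs and pre-activation derivatives of a layer, and Ren and Goldfarb [6] obtained the whole Gram matrix. Soori *et al.* [7] developed this *covariance factorization* into TENGraD, extended it to general layers, and gave a linear convergence rate. Their general form [7, Lemma 1 and Theorem 2] assumes that samples do not interact. Batch normalization (BN) [8] violates this assumption, and it is a standard part of DenseNet, WideResNet and MobileNetV2, the architectures in six of their seven experiments. It is folklore that the usual per-sample formulas fail under BN. We ask whether another formula could replace them.

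Known lower bounds do not answer this question. The $\sqrt\kappa$ bounds for quadratics [9, 10] concern methods that see the problem only through matrix-vector products, and TENGraD escapes them by reading the layer matrices. Arjevani and Shamir [11] treat second-order methods for finite sums, also through an oracle. Martens *et al.* [12] show that an exact Hessian diagonal is as hard as matrix multiplication, an operation that TENGraD performs anyway. Our bound applies to methods that read every matrix in the network and multiply and invert at no cost.

The closest techniques come from logic. Our model extends the language MATLANG of Brijder *et al.* [13], who showed that it cannot detect 4-cliques. Our gadgets are the parity gadgets of Cai, Fürer and Immerman [14]. Fürer [15] used them to force linearly many Weisfeiler–Leman rounds, and Lichter *et al.* [16] extended this to rounds that generate a whole matrix algebra. We realize such gadgets in the Jacobian of a network and obtain an approximation bound that is sharp in the condition number.

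**Motivation and contributions**: TENGraD combines an exact step of constant algebraic complexity with a rate independent of $\kappa$. We determine how much normalization this combination survives. Our contributions are:

- A tight lower bound for matrix programs that compute a Fisher-block step through one BN layer. In the worst case they are no better than Krylov methods, up to a constant factor.
- The same bound for training, when only the first layer is trained and its weights stay in the stability region of [7].
- An exact factorization when no ReLU layer separates the block from the last BN layer, and a fast randomized algorithm when one does. With two, approximating the Gram Jacobian is as hard as counting 4-cliques.

## 2 Background and Definitions

The rows of $X=H_0$ are the $m$ samples of a batch. Layer $l<L$ computes $O_l=H_{l-1}W_l$, followed by $H_l=\mathrm{ReLU}(O_l)$ or $H_l=\mathrm{ReLU}(\mathrm{BN}(O_l))$. The output is $u=H_{L-1}W_L\in\mathbb R^m$ and the loss is $\frac12\|u-y\|^2$. We treat $L$ as a constant and consider weights at which no ReLU has input zero.

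***Batch normalization.*** Fix a constant $\epsilon_0>0$. BN maps each column $o$, with mean $\mu$, to $z=(o-\mu\mathbf 1)/\sigma$, where $\sigma^2=\|o-\mu\mathbf 1\|^2/m+\epsilon_0$. As in training, we differentiate through $\mu$ and $\sigma$:
$$
\frac{\partial z}{\partial o}=\frac1\sigma\Big(I-\frac1m\mathbf 1\mathbf 1^\top-\frac1m zz^\top\Big).\tag{1}
$$

***Fisher-block step.*** The input of any layer can be regarded as data, so we study layer 1. Its Jacobian is $J=\partial u/\partial\,\mathrm{vec}(W_1)$ and its *Gram Jacobian* is $K=JJ^\top$. For damping $\lambda\ge0$, the step is
$$
\Delta_\lambda=J^\top(K+\lambda I)^{-1}(y-u).\tag{2}
$$
Without BN, let $G_{ia}=\partial u_i/\partial(O_1)_{ia}$. Covariance factorization evaluates (2) using $K=XX^\top\odot GG^\top$ and $J^\top v=X^\top\mathrm{Diag}(v)G$. With BN, the *reach* of the block is the number of ReLU layers between $W_1$ and the last BN layer.

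***Matrix programs.*** The *index sets* of a network are its samples, its input coordinates, and the units of each layer. The last layer has one unit, so vectors count as matrices. A matrix program starts from $X$, $y$, the weights, and the identity and all-ones matrices on these sets, all of *depth* 0. It may apply the following operations whenever the index sets match.

1. Transposes, products, linear combinations, pseudoinverses, and spectral functions $g(M)$ of symmetric matrices. The result has the largest depth among its arguments.
2. Entrywise operations $\phi(M_1,\dots,M_k)$, for any function $\phi:\mathbb R^k\to\mathbb R$. The depth is one more than the largest among the arguments.

The number of operations is unlimited. Our lower bound also allows a limited number of *pins*. A pin supplies the indicator vector of one index at depth 0, for example to backpropagate a single sample. The scalars, functions and pins may be chosen in any way, even with full knowledge of the instance.

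Forward, backward and forward-mode passes have constant depth, with or without BN. So does one full-batch iteration of momentum, Adam, conjugate gradients, Shampoo, KFAC or TENGraD, if the backpropagated vectors are computed from the data. The model excludes random vectors, such as sampled labels. It also excludes operations that order the indices or choose a basis inside an eigenspace.

***Notations.*** We write $\odot$ for the Hadamard product and $[n]=\{1,\dots,n\}$. Weight matrices are identified with their vectorizations and carry the Frobenius norm. Other matrices carry the operator norm. For $\kappa>1$ we put $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

## 3 Lower Bound for Matrix Programs

Write $u(W)$ and $J(W)$ for the output and Jacobian when $W_1$ is replaced by $W$ and the other layers are fixed. Our instances satisfy the conditions of [1, 7] for one trained layer.

**Assumption 1.** The inputs have unit norm, no two are parallel, $|y_i|\le1$, and $\lambda_0=\lambda_{\min}(K)>0$.

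**Assumption 2.** For a constant $0<C<\frac12$, we have $\|J(W)-J(W_1)\|\le\frac C3\sqrt{\lambda_0}$ on the ball
$$\mathcal B=\{W:\|W-W_1\|\le 3\|y-u(W_1)\|/\sqrt{\lambda_0}\}.$$

Under these assumptions, exact undamped NGD with learning rate $\eta\le(1-2C)/(1+C)^2$ reduces the squared residual by a factor $(1-\eta)^k$ in $k$ iterations [1, Theorem 1]. Theorem 1 of [7] is the layer-wise, damped counterpart.

**Theorem 1.** *Fix $\kappa>1$, $\lambda\ge0$, $0<C<\frac12$, and integers $n\ge1$, $s\ge0$. Let $m=(2s+1)(6n+2)+2$. There is a three-layer ReLU network of width $O(m)$, with BN in layer 2 only, together with $m$ orthonormal inputs and labels $y\ne u(W_1)$, such that Assumptions 1 and 2 hold and $K$ has condition number at most $\kappa$. For every matrix program with at most $s$ pins, the following statements hold for all matrices of depth at most $t$, where $t\le n/2$.*

*(a) Every candidate step $\hat\Delta$ satisfies $\|\hat\Delta-\Delta_\lambda\|\ge\frac13q^t\|\Delta_\lambda\|$.*

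*(b) Every first-layer weight matrix $W\in\mathcal B$ satisfies $\|u(W)-y\|\ge\frac12q^t\|u(W_1)-y\|$.*

*(c) If $\tilde K\preceq K+\lambda I\preceq\rho\tilde K$, then $\rho\ge\min\{\kappa,n^2\}/22$.*

The proof is in the Appendix. The term $zz^\top$ in (1) turns the entries of $J$ into sums of triple products. We use these sums to make $J$ bidiagonal in a basis encoded by a chain of parity gadgets. Products and inverses make no progress along this chain, and one entrywise operation crosses at most one gadget.

A fixed formula has a fixed depth, so part (a) excludes every extension of covariance factorization to these networks that is built from the operations above. By part (b), the optimizers listed in Section 2 need $\Omega(\min\{m,\sqrt\kappa\log(1/\epsilon)\})$ iterations to train the first layer of the instance with $s=0$, as long as they stay in $\mathcal B$. Exact NGD needs $O(\log(1/\epsilon))$. By part (c), when $n\ge\sqrt\kappa$, no preconditioner for $K+\lambda I$ of depth at most $n/2$ improves on the identity by more than a constant factor. The theorem tolerates $\Theta(m/n)$ pins, and some limit is necessary because $m$ pins give $K$ at constant depth.

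**Corollary 1.** *Let $\kappa\ge4$, $0<\epsilon\le1/10$ and $m\ge10$. Consider three-layer networks with BN, batch size at most $m$, and $K\succ0$ of condition number at most $\kappa$. The worst-case depth that a matrix program without pins needs to compute $\Delta_\lambda$ to relative error $\epsilon$ is*
$$\Theta\big(\min\{m,\ \sqrt\kappa\log(1/\epsilon)\}\big).$$

## 4 Fisher-block Inversion Outside the Lower Bound

Theorem 1 concerns matrix programs at reach one. We now show that both restrictions are needed. Let $Z$ be the output of the last BN layer, let $\sigma_a$ be the scale of its unit $a$, and put $G_{ia}=\sigma_a^{-1}\partial u_i/\partial Z_{ia}$. Since $u_i$ depends only on row $i$ of $Z$, one backward pass gives $G$.

### 4.1 Covariance Factorization at Reach Zero

**Theorem 2.** *Suppose the reach is zero. Let $\bar X$ be $X$ with its columns centered, and put $\Sigma=\bar X\bar X^\top$, $Y=\Sigma Z/m$ and $\omega_a=Z_{:a}^\top Y_{:a}/m$. Then*
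$$
K=\Sigma\odot GG^\top-(G\odot Y)(G\odot Z)^\top-(G\odot Z)(G\odot Y)^\top+(G\odot Z)\,\mathrm{Diag}(\omega)\,(G\odot Z)^\top .
$$

This formula has constant depth. For a layer with $d_i$ inputs and $d_o$ outputs it costs $O(m^2(d_i+d_o))$ operations, as does TENGraD's formula without BN.

### 4.2 Extension to Reach One by Sampling

At reach one, a single column of $J$ is much cheaper than a pass through the network. This makes leverage score sampling [17, 18] affordable. Randomized preconditioning was applied to Gauss–Newton steps without BN in [19].

**Theorem 3.** *Suppose the reach is one, $m$ and all widths are at most $d$, and bounds $\ell I\preceq K\preceq\kappa\ell I$ with $\ell>0$ are known. A randomized algorithm computes $\Delta_\lambda$ to relative error $\epsilon$ with probability $0.99$, using*
$$O\big(md^2(\log^2(2d\kappa)+\log(1/\epsilon))\big)$$
*operations on real numbers.*

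One pass costs $O(md^2)$. The algorithm draws Gaussian vectors, so it is not a matrix program. It builds a spectral approximation of $K+\lambda I$, and the next result explains the obstacle to making it exact or extending it to reach two.

**Proposition 1.** *From a graph on $n$ vertices and a number $\rho\ge1$, one can build in $O(n^2)$ operations two networks, each with one BN layer and with batch size and widths $O(n)$, such that:*

*(a) The first has reach one, and the number of 4-cliques is a known multiple of a sum of $n$ entries of $K$.*

*(b) The second has reach two. For some $\lambda=1/\mathrm{poly}(n,\rho)$, any $\tilde K$ with $\tilde K\preceq K+\lambda I\preceq\rho\tilde K$ gives the number of 4-cliques after one $n\times n$ inversion, one product, and rounding.*

These reductions apply to all algorithms. We derive no time bound from them, since related hardness hypotheses have recently been refuted [20]. Table 1 summarizes the results.

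**Table 1.** Complexity of Fisher-block inversion by reach.

| Reach | Depth of the step for matrix programs without pins | Other algorithms |
|---|---|---|
| no BN | $O(1)$, exact [6, 7] | |
| 0 | $O(1)$, exact | |
| 1 | $\Theta(\min\{m,\sqrt\kappa\log(1/\epsilon)\})$ | polylogarithmically many passes by sampling; exact $K$ counts 4-cliques |
| 2 | not treated | approximate $K$ counts 4-cliques |

## 5 Conclusion

Covariance factorization survives a BN layer placed directly after the block. It does not survive one placed a ReLU layer later: there, matrix programs have the worst-case complexity of Krylov methods. The lower bound concerns constructed networks, and its training version concerns one layer inside the stability region. Random sampling avoids the bound at reach one. Whether any algorithm computes the step in polylogarithmically many passes at larger reach remains open.

## A Appendix

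### A.1 Outline

Section A.2 gives a family of networks with an explicit Jacobian. Section A.3 selects the hard instance and proves Theorem 1 and Corollary 1. Section A.4 proves the results of Section 4.

### A.2 Networks with a Prescribed Jacobian

Let $D$ and $A$ be $0/1$ matrices with $m$ rows, where no column of $A$ is constant. Let $B$ be a real matrix with a row for each column $b$ of $D$ and a column for each column $a$ of $A$. Let $\mu_a$ be the mean of column $a$, and put $\sigma_a^2=\mu_a(1-\mu_a)+\epsilon_0$. Consider the network with BN in layer 2 and
$$
X=I,\qquad W_1=2[D,D,I]-\mathbf 1\mathbf 1^\top,\qquad
W_2=\begin{bmatrix}B&0\\-B&0\\A&A\end{bmatrix},\qquad
W_3=\begin{bmatrix}\mathbf 1\\-\mathbf 1\end{bmatrix}.\tag{3}
$$

**Lemma 1.** *In (3), no ReLU has input zero, $u=0$, and $J=[\Phi,-\Phi,0]$, where*
$$
\Phi_{i,(j,b)}=D_{jb}\sum_aB_{ba}\frac{A_{ia}}{\sigma_a}\Big(\delta_{ij}-\frac{\epsilon_0+(1-\mu_a)A_{ja}}{m\sigma_a^2}\Big).\tag{4}
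$$
*If $\sum_aA_{ia}B_{ba}=0$, and all $a$ with $B_{ba}\ne0$ have the same mean $\mu$ and scale $\sigma$, then*
$$
\Phi_{i,(j,b)}=-c\,D_{jb}\sum_aA_{ia}A_{ja}B_{ba},\qquad c=\frac{1-\mu}{m\sigma^3}.\tag{5}
$$

**Proof of Lemma 1.** We have $O_1=W_1$, with entries $\pm1$. Hence $H_1=[D,D,I]$ and $O_2=[A,A]$. The normalized value $z_{ia}=(A_{ia}-\mu_a)/\sigma_a$ is positive if $A_{ia}=1$ and negative otherwise. The two halves of layer 2 cancel in the output, so $u=0$.

By (1), the derivative of $u_i$ with respect to entry $(j,a)$ of the first half of $O_2$ is
$$A_{ia}\sigma_a^{-1}\big(\delta_{ij}-(1+z_{ia}z_{ja})/m\big).$$
For the second half it has the opposite sign. When $A_{ia}=1$, we have $1+z_{ia}z_{ja}=(\epsilon_0+(1-\mu_a)A_{ja})/\sigma_a^2$. The chain rule now gives $\pm\Phi$ for the first two groups of first-layer units. The third group feeds both halves equally and contributes zero. Under the additional conditions, the terms of (4) without the factor $A_{ja}$ sum to zero, which gives (5). ∎

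### A.3 Proofs of Section 3

#### A.3.1 The Hard Instance

**Cells.** We use $2s+1$ *chains* with disjoint sets of variables, and omit the chain from the notation. A chain has sign variables $x_0$ and $x_k,p_k,p'_k,r_k,r'_k,h_k$ for $k\in[n]$. The *types* are the empty set, the sets $\mathsf P_k=\{x_k\}$ for $0\le k\le n$, and
$$
\mathsf T_k=\{x_{k-1},p_k,r_k\},\quad \mathsf T'_k=\{x_k,p'_k,r'_k\},\quad
\mathsf S_k=\{p_k,p'_k,h_k\},\quad \mathsf U_k=\{r_k,r'_k,h_k\}
$$
for $k\in[n]$. Two different types share at most one variable.

A *cell* is a set of indices with a type. For a type with three variables it has four indices, identified with the sign assignments whose product is $+1$. For $\mathsf P_k$ it has two indices, one for each sign. For the empty type it has one.

Write $v(i)$ for the sign that index $i$ gives to the variable $v$, and $v^{\mathcal C}$ for the vector of these signs on a cell $\mathcal C$, extended by zero. The *basis vectors* of $\mathcal C$ are its indicator $\mathbf 1^{\mathcal C}$ and the vectors $v^{\mathcal C}$. They form an orthogonal basis of $\mathbb R^{\mathcal C}$.

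**Samples.** Each chain has one sample cell of each type $\mathsf S_k$ and $\mathsf P_k$. There are two further samples $o_1,o_2$ of empty type, for a total of $m$. Let $e_k\in\mathbb R^m$ be the unit vector $x_k^{\mathcal C}/\sqrt2$, where $\mathcal C$ is the sample cell of type $\mathsf P_k$.

**Core columns.** The matrix $A$ has one cell of columns of each type $\mathsf T_k$ and $\mathsf T'_k$. The matrix $D$ has one of each type $\mathsf U_k$. An entry in these columns is 1 exactly when the sample and the column share a variable and give it the same sign. Every core column of $A$ has three ones. Let $c$ be the constant in (5) for $\mu=3/m$.

Choose $\gamma>0$ so large that
$$
\lambda\le\gamma^2(1-q)^2q^n/100.\tag{6}
$$
Put $\beta=\gamma/(4\sqrt2\,c)$, $\tau_1=\sqrt{1-q^2}$, and $\tau_k=1$ for $k\ge2$. For $b$ of type $\mathsf U_k$, set
$$
B_{ba}=\begin{cases}-\beta\tau_k\,r_k(b)\,r_k(a)&\text{if $a$ has type }\mathsf T_k,\\
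\ \ \beta q\,r'_k(b)\,r'_k(a)&\text{if $a$ has type }\mathsf T'_k.\end{cases}
$$

**Extra columns.** These make $K$ positive definite. Partition the samples into *classes*: each sample cell $\mathsf P_k$ with $k<n$ is one class, and every other sample is a class by itself. For each class $Q$, add to $A$ a column $a_Q$ equal to its indicator $\mathbf 1^Q$. Add to $D$ a column $b_Q$ equal to the indicator of $o_1$, or of $o_2$ if $Q=\{o_1\}$. Set
$$B_{b_Qa_Q}=-\frac{\gamma m\,\sigma_{a_Q}^3}{\epsilon_0\sqrt{2|Q|}},$$
which depends only on $|Q|$. All remaining entries of $B$ are zero.

In each of $A$ and $D$, the extra columns arising from a sample cell $\mathsf S_k$ or $\mathsf P_n$ form a cell of that same type. All other extra columns have the empty type. The input coordinates and hidden units of (3) are copies of samples or of columns, and they inherit their cells. The output unit has the empty type.

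**Labels.** Let $y=\nu\sum_{\text{chains}}e_0$, where $\nu>0$ is chosen below.

Let $\Theta_k$ be the matrix with the shape of $D$ that equals $\frac12(p_kr_k^\top+p'_kr_k'^\top)$ on the block $\mathsf S_k\times\mathsf U_k$ and is zero elsewhere. Put $\theta_k=\frac14[\Theta_k,-\Theta_k,0]$.

**Lemma 2.** *There are vectors $\theta_Q$ that form an orthonormal family together with the $\theta_k$, such that*
$$
J=\gamma\sum_{\text{chains}}\sum_{k=1}^n(\tau_ke_{k-1}-qe_k)\,\theta_k^\top+\gamma\sum_Q\frac{\mathbf 1^Q}{\sqrt{|Q|}}\,\theta_Q^\top.\tag{7}
$$
*The eigenvalues of $K$ lie in $[\gamma^2(1-q)^2,\gamma^2(1+q)^2]$, so its condition number is at most $\kappa$.*

**Proof of Lemma 2.** On the cell $\mathsf T_k$, every row of $A$ equals $0$, $(1\pm p_k)/2$ or $(1\pm x_{k-1})/2$. Each of these is orthogonal to $r_k$. The same argument applies on $\mathsf T'_k$, so (5) holds for every sample $i$ and every core column $b$.

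Let $b$ have type $\mathsf U_k$ and let $D_{jb}=1$. Then $j$ has type $\mathsf S_k$ and $h_k(j)=h_k(b)$. Using $p_kr_k=x_{k-1}$ on $\mathsf T_k$, we get
$$
\sum_{a\in\mathsf T_k}A_{ia}A_{ja}r_k(a)=\frac12\sum_{a\in\mathsf T_k}A_{ia}\big(r_k(a)+p_k(j)x_{k-1}(a)\big)=\sqrt2\,p_k(j)\,e_{k-1}(i).
$$
The corresponding sum over $\mathsf T'_k$ is $\sqrt2\,p'_k(j)e_k(i)$.

On the block $\mathsf S_k\times\mathsf U_k$ we have $p'_k(j)r'_k(b)=h_k(j)h_k(b)\,p_k(j)r_k(b)$. Hence $\Theta_k(j,b)=p_k(j)r_k(b)=p'_k(j)r'_k(b)$ where $D_{jb}=1$, and $\Theta_k(j,b)=0$ elsewhere. Therefore
$$\Phi_{i,(j,b)}=\tfrac\gamma4\,\Theta_k(j,b)\,(\tau_ke_{k-1}-qe_k)(i).$$
Since $\Theta_k$ has eight nonzero entries, all $\pm1$, the vector $\theta_k$ has unit norm. This gives the first sum in (7).

For an extra column $b_Q$, the only sample $j$ with $D_{jb_Q}=1$ lies outside $Q$. By (4), column $(j,b_Q)$ of $\Phi$ is $\gamma\mathbf 1^Q/\sqrt{2|Q|}$. Let $\theta_Q$ have entries $\pm1/\sqrt2$ at the two corresponding weights. This gives the second sum. All the vectors $\theta_k,\theta_Q$ have disjoint supports.

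The vectors $\mathbf 1^Q/\sqrt{|Q|}$ form an orthonormal basis of the orthogonal complement of all $e_k$ with $k<n$. Thus, on the span of $e_0,\dots,e_n$ in one chain, $K=\gamma^2VV^\top$. Here $V$ is lower bidiagonal, with diagonal $(\sqrt{1-q^2},1,\dots,1)$ and subdiagonal $-q$. On the orthogonal complement of these spans, $K=\gamma^2I$.

The tridiagonal matrix $V^\top V$ has diagonal $(1,1+q^2,\dots,1+q^2,1)$ and off-diagonal entries $-q$. Gershgorin's theorem gives the stated interval, and $(1+q)^2/(1-q)^2=\kappa$. ∎

#### A.3.2 Matrices of Depth $t$

Fix a run of a program with at most $s$ pins. Call a chain *free* if no pinned index lies in a cell carrying one of its variables. More than half of the chains are free. The *level* of a variable is its subscript if its chain is free, and 0 otherwise. Within one type, levels differ by at most one.

A basis vector is *known at time $t$* if it is some $\mathbf 1^{\mathcal C}$, or some $v^{\mathcal C}$ with $v$ of level at most $t$. Two basis vectors are *linked at time $t$* if both are known or both carry the same variable. This is an equivalence relation. We regard every matrix as a block of a matrix on the disjoint union of the index sets, and define
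$$
\mathcal A_t=\mathrm{span}\{f\,f'^\top: f,f'\text{ are linked at time }t\}.
$$
These spaces increase with $t$. Membership can be checked separately on each block $\mathcal C\times\mathcal C'$ of two cells.

**Lemma 3.** *Every matrix of depth at most $t$ lies in $\mathcal A_t$.*

**Proof of Lemma 3.** *Inputs.* The identity between two cells of the same type is
$$|\mathcal C|^{-1}\Big(\mathbf 1^{\mathcal C}(\mathbf 1^{\mathcal C'})^\top+\sum_vv^{\mathcal C}(v^{\mathcal C'})^\top\Big).$$
By the construction, every block of every matrix in (3) is therefore a combination of a constant block and blocks $v^{\mathcal C}(v^{\mathcal C'})^\top$. The same holds for the identity and all-ones matrices. The labels and the pinned indicators are combinations of basis vectors known at time 0. So all inputs lie in $\mathcal A_0$.

*Operations of the first kind.* Distinct basis vectors are orthogonal, and linking is an equivalence relation. Hence $\mathcal A_t$ is closed under transposes, linear combinations and products. For symmetric $M$, the matrix $g(M)$ is a polynomial in $M$. The pseudoinverse of any $M$ has the form $g(M^\top M)M^\top$. So these operations preserve $\mathcal A_t$.

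*Entrywise operations.* Let $M_1,\dots,M_k\in\mathcal A_t$. We show that each block $\mathcal C\times\mathcal C'$ of $\phi(M_1,\dots,M_k)$ lies in $\mathcal A_{t+1}$. Call a cell *old* if all its variables have level at most $t+1$, and *fresh* if all have level at least $t+1$. Every cell is old or fresh.

1. Suppose both cells are old. All their basis vectors are known at time $t+1$, so every matrix supported on the block lies in $\mathcal A_{t+1}$.

2. Suppose both are fresh. On this block, $\mathcal A_t$ is spanned by the all-ones matrix and the matrices $v^{\mathcal C}(v^{\mathcal C'})^\top$ for shared variables $v$. The cells share zero, one or three variables, and in each case these matrices form a group under $\odot$. Their span is thus closed under entrywise polynomials. On the finitely many values that occur, $\phi$ agrees with a polynomial.

3. Otherwise, after transposing if necessary, $\mathcal C$ is fresh but not old, and $\mathcal C'$ is old. Their types differ, so they share at most one variable $v$. Row $i$ of each argument's block depends on $i$ only through $v(i)$, or not at all if there is no shared variable. The operation $\phi$ preserves this property. The resulting block has the form $\mathbf 1^{\mathcal C}w^\top+v^{\mathcal C}w'^\top$, without the second term if no variable is shared. Since $\mathcal C'$ is old, $v^{\mathcal C}$ and all basis vectors of $\mathcal C'$ are known at time $t+1$.

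Induction over the operations of the program completes the proof. ∎

#### A.3.3 Error Bounds

**Proof of Theorem 1.** By Lemma 2, $\lambda_0\ge\gamma^2(1-q)^2$ and the condition number is at most $\kappa$. By Lemma 1, $u(W)$ is smooth near $W_1$ and $u(W_1)=0$. Both $\|y\|$ and the radius of $\mathcal B$ are proportional to $\nu$, and the Taylor remainder on $\mathcal B$ is $O(\nu^2)$. We can therefore fix $\nu$, independently of the program, so that Assumptions 1 and 2 hold and
$$
\|u(W)-J(W-W_1)\|\le q^n\|y\|/5\qquad\text{for all }W\in\mathcal B.\tag{8}
$$

In a free chain, let $t<k\le n$. A basis vector carrying $p_k$ is not linked at time $t$ to one carrying $r_k$, and likewise for $p'_k$ and $r'_k$. Outer products of different pairs of basis vectors are orthogonal. Hence
$$
\theta_k\perp\mathcal A_t\qquad\text{for }t<k\le n\text{ in every free chain}.\tag{9}
$$

*Part (a).* In each chain, let $\theta_{n+1}$ be the normalized difference of the two vectors $\theta_Q$ belonging to $\mathsf P_n$, with its sign chosen so that $J\theta_{n+1}=\gamma e_n$. Then
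$$
\Delta_0=\frac{\nu}{\gamma\sqrt{1-q^2}}\sum_{\text{chains}}\sum_{k=1}^{n+1}q^{k-1}\theta_k,
$$
because by (7) this vector lies in the row space of $J$ and is mapped to $y$. Let $\Pi$ be the orthogonal projection onto the span of the vectors in (9). Since $t\le n/2$,
$$
\frac{\|\Pi\Delta_0\|^2}{\|\Delta_0\|^2}\ge\frac{q^{2t}}2\cdot\frac{\sum_{k=0}^{n-t-1}q^{2k}}{\sum_{k=0}^{n}q^{2k}}\ge\frac{q^{2t}}2\cdot\frac{n-t}{n+1}\ge\frac{q^{2t}}8 .
$$
The singular value decomposition of $J$ and (6) give $\|\Delta_\lambda\|\le\|\Delta_0\|$ and
$$\|\Delta_\lambda-\Delta_0\|\le(\lambda/\lambda_0)\|\Delta_0\|\le q^n\|\Delta_0\|/100.$$
By Lemma 3 and (9), $\Pi\hat\Delta=0$. Consequently,
$$
\|\hat\Delta-\Delta_\lambda\|\ge\|\Pi\Delta_\lambda\|\ge\big(8^{-1/2}-10^{-2}\big)q^t\|\Delta_0\|\ge\tfrac13q^t\|\Delta_\lambda\|.
$$

*Part (b).* Let $F$ be the number of free chains, and put
$$
\zeta=\sum_{\text{free chains}}\Big(e_0+\sqrt{1-q^2}\sum_{k=1}^tq^{-k}e_k\Big).
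$$
Then $\|\zeta\|^2=Fq^{-2t}$ and $\zeta^\top y=\nu F$. The vector $\zeta$ is orthogonal to $\tau_ke_{k-1}-qe_k$ for $k\le t$, and to every $\mathbf 1^Q$ because $t<n$. By (7), $J^\top\zeta$ is a combination of the vectors in (9). Since $W-W_1\in\mathcal A_t$, we get $\zeta^\top J(W-W_1)=0$, and so
$$
\|J(W-W_1)-y\|\ge\frac{\zeta^\top y}{\|\zeta\|}=\nu\sqrt F\,q^t\ge\frac{q^t\|y\|}{\sqrt2}.
$$
Subtracting (8) proves the claim.

*Part (c).* Take a free chain and let $k>t$. Only one sample cell carries $x_k$, so $e_k$ is an eigenvector of $\tilde K\in\mathcal A_t$.

Let $N=n-t$. The compression of $K/\gamma^2$ to $e_{t+1},\dots,e_n$ is tridiagonal, with diagonal $1+q^2$ and off-diagonal $-q$. Its extreme eigenvalues are $1+q^2\mp2q\cos\frac{\pi}{N+1}$. The corresponding unit eigenvectors $w,w'$ differ only in the signs of their coordinates, so $w^\top\tilde Kw=w'^\top\tilde Kw'$. Using (6),
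$$
\frac1\rho\le\frac{w^\top(K+\lambda I)w}{w'^\top(K+\lambda I)w'}\le\frac{1.01(1-q)^2+q\pi^2/(N+1)^2}{1+q^2}\le\frac{2.02}\kappa+\frac{2\pi^2}{n^2}\le\frac{22}{\min\{\kappa,n^2\}} .
$$
The third inequality uses $1+q^2\ge(1+q)^2/2\ge2q$ and $N+1\ge n/2$. ∎

**Proof of Corollary 1.** For $\kappa\ge4$ we have $2/\sqrt\kappa\le\log(1/q)\le4/\sqrt\kappa$. Apply Theorem 1(a) with $s=0$ and $n=\lfloor(m-4)/6\rfloor$. Relative error $\epsilon$ requires $t>n/2$ or $q^t\le3\epsilon$, which gives the lower bound.

For the upper bound, $\Delta_\lambda$ solves $(J^\top J+\lambda I)\Delta=J^\top(y-u)$ on the row space of $J$. This system has dimension at most $m$ and condition number at most $\kappa$. Chebyshev iteration has relative error at most $2q^k$ after $k$ steps, and conjugate gradients terminates within $m$ steps [21]. Each step uses one forward-mode pass and one backward pass, so it has constant depth. ∎

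### A.4 Proofs of Section 4

**Proof of Theorem 2.** The columns of $Z$ sum to zero. By (1), the gradient of $u_i$ with respect to column $a$ of $W_1$ is therefore $G_{ia}(\bar X_{i:}^\top-Z_{ia}\xi_a)$, where $\xi_a=\bar X^\top Z_{:a}/m$. We have $\bar X_{i:}\xi_a=Y_{ia}$ and $\|\xi_a\|^2=\omega_a$. Hence
$$
K_{ij}=\sum_aG_{ia}G_{ja}\big(\Sigma_{ij}-Y_{ia}Z_{ja}-Z_{ia}Y_{ja}+Z_{ia}Z_{ja}\omega_a\big),
$$
which is the stated formula. ∎

**Proof of Theorem 3.** *Columns of $J$.* One entry of $W_1$ affects only one column $b$ of $H_1$. The derivative $h\in\mathbb R^m$ of that column costs $O(m)$ operations, whether or not layer 1 is normalized. Let $\bar h$ be its mean and let $w^\top$ be row $b$ of $W_2$. By (1), the corresponding column of $J$ is
$$
(h-\bar h\mathbf 1)\odot Gw-\tfrac1m(G\odot Z)(w\odot Z^\top h).
$$
It costs $O(md)$ operations.

*Sampling.* We use the following standard consequence of the matrix Bernstein inequality [22]. Let $M=JJ^\top+\alpha I\succ0$ with $\alpha\ge0$. The *scores* $J_{:j}^\top M^{-1}J_{:j}$ sum to at most $m$. Keep column $j$ independently with probability
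$$\pi_j\ge\min\{1,\ C_0\log(2m/\delta)\,J_{:j}^\top M^{-1}J_{:j}\},$$
where $C_0$ is an absolute constant. Then, with probability at least $1-\delta$,
$$
\tfrac12M\preceq\alpha I+\sum_{j\text{ kept}}J_{:j}J_{:j}^\top/\pi_j\preceq\tfrac32M.
$$

As in [18], we decrease the damping in stages. Put $N=\lceil\log_2\kappa\rceil$ and $\Lambda=\log(2d\kappa)$. Define $K_{N+1}=K+\lambda I$, and $K_i=K_{N+1}+2^{N-i}(\ell+\lambda)I$ for $0\le i\le N$. Then $K_{i+1}\preceq K_i\preceq2K_{i+1}$. We maintain $\frac12K_i\preceq\tilde K_i\preceq\frac32K_i$, starting from $\tilde K_0=2^N(\ell+\lambda)I$.

Given $\tilde K_i$, we have $\frac12K_{i+1}\preceq\tilde K_i\preceq3K_{i+1}$. For $g\sim\mathcal N(0,\tilde K_i^{-1})$, entry $j$ of $J^\top g$ is Gaussian with variance $J_{:j}^\top\tilde K_i^{-1}J_{:j}$. By the chi-square tail bound, $O(\Lambda)$ backward passes estimate all scores of $K_{i+1}$ within a constant factor. There are at most $d^2$ scores. Sampling with these estimates gives $\tilde K_{i+1}$, and by the Chernoff bound it keeps $O(m\Lambda)$ columns.

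With suitable constants, a stage fails with probability at most $1/(100(N+1))$. It costs $O((md^2+m^2d+m^3)\Lambda)=O(md^2\Lambda)$ operations.

*Solving.* Starting from $x=0$, iterate
$$x\leftarrow x+\tfrac34\tilde K_{N+1}^{-1}(y-u-K_{N+1}x).$$
The eigenvalues of $\tilde K_{N+1}^{-1}K_{N+1}$ lie in $[\frac23,2]$, so each iteration halves the error in the $K_{N+1}$-norm. Each costs $O(md^2)$ operations. The ratio $\|J^\top v\|^2/(v^\top K_{N+1}v)$ varies over $v\ne0$ by a factor of at most $\kappa$. Thus $J^\top x$ has relative error at most $\epsilon$ after $O(\log(2\kappa/\epsilon))$ iterations. ∎

**Proof of Proposition 1.** Let $\Gamma$ be the adjacency matrix of the graph. Given $0/1$ matrices $A_1,A_2,D_0,B_0$, let $A$ consist of the rows of $\begin{bmatrix}A_1&A_1\\A_2&0\end{bmatrix}$ and their entrywise complements. Let $B=[B_0,-B_0]$, and let $D$ equal $D_0$ on the rows of $A_2$ and zero elsewhere. Every column of $A$ has mean $\frac12$. For rows $i$ of $A_1$ and $j$ of $A_2$, equation (5) gives
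$$
\Phi_{i,(j,b)}=-c\,(D_0)_{jb}\sum_a(A_1)_{ia}(A_2)_{ja}(B_0)_{ba}.\tag{10}
$$

*Part (a).* Take $A_1=\mathrm{Diag}(\Gamma,I)$, $A_2=B_0=[\Gamma,\Gamma]$ and $D_0=\Gamma$. Then
$$K_{i,n+i}=2c^2\sum_{j,b,a}\Gamma_{jb}\Gamma_{ia}\Gamma_{ja}\Gamma_{ba}\Gamma_{ji}\Gamma_{bi}.$$
The sum over $i\in[n]$ is $48c^2$ times the number of 4-cliques.

*Part (b).* Take $A_1=A_2=B_0=D_0=\mathrm{Diag}(I,\Gamma)$. Let $B'=[I,\Gamma]$, and let $E$ equal $B'^\top$ on the rows of $A_2$ and zero elsewhere.

Insert a new first layer into (3). Its input is $[\mathbf 1,\delta I]$, and its weight matrix is a zero row stacked on $\delta^{-1}(2[E,E,I]-\mathbf 1\mathbf 1^\top)$. Its activations are $[E,E,I]$. Replace the old $W_1$ by the stack of $[B',0,0]$, $-[B',0,0]$ and $W_1$. All later pre-activations are unchanged.

The derivative of $u$ with respect to the new pre-activations is $[\Psi,-\Psi,0]$, where $\Psi_{i,(j,k)}=E_{jk}\sum_bB'_{kb}\Phi_{i,(j,b)}$. The last block vanishes because the first two column blocks of the old $W_1$ are equal. Thus the new layer has $K=2(RR^\top+\delta^2\Psi\Psi^\top)$, where $R_{ik}=\sum_j\Psi_{i,(j,k)}$. By (10), the restriction of $(K+\lambda I)/(2c^2)$ to the samples of $A_1$ is
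$$
\begin{bmatrix}I\\M\end{bmatrix}\begin{bmatrix}I\\M\end{bmatrix}^\top+\Xi,\qquad
M_{ik}=\sum_{j,b,a}\Gamma_{jk}\Gamma_{kb}\Gamma_{jb}\Gamma_{ia}\Gamma_{ja}\Gamma_{ba},
$$
with $\Xi\succeq0$ and $\|\Xi\|\le(\delta^2+\lambda)\,\mathrm{poly}(n)$. The integer matrix $M$ has $\|M\|\le n^4$, and its trace is 24 times the number of 4-cliques. Choose $\delta,\lambda=1/\mathrm{poly}(n,\rho)$ so that $\rho\|\Xi\|(1+n^8)<\frac14$.

Let $P$ be the same restriction of $\tilde K/(2c^2)$, divided into $n\times n$ blocks, and put $T=[-M,I]$. Then $P\succeq0$, $P_{11}\succeq I/\rho$, and $TPT^\top\preceq T\Xi T^\top$. For $S=P_{21}-MP_{11}$, the Schur complement inequality gives $SP_{11}^{-1}S^\top\preceq TPT^\top$. Hence
$$
\|P_{21}P_{11}^{-1}-M\|^2=\|SP_{11}^{-1}\|^2\le\rho\|\Xi\|(1+n^8)<\tfrac14 .
$$
Rounding $P_{21}P_{11}^{-1}$ entrywise therefore recovers $M$. ∎
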